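# A Short Proof for Angluin-Style Learning of NFA

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm NL\* of Bollig, Habermehl, Kern, and Leucker learns the canonical residual finite-state automaton (RFSA) of a regular language over an alphabet $\Sigma$ with $O(n^2)$ equivalence queries and $O(m|\Sigma|n^3)$ membership queries. Here, $n$ is the size of the minimal deterministic automaton and $m$ bounds the length of counterexamples. We give a short, self-contained proof of this theorem for the unmodified algorithm. It needs a single lemma, and its main steps all consist in restricting a union of languages to the columns of the observation table. The proof gives an explicit bound of $2n^2$ equivalence queries. It also remains valid when the consistency check is removed from NL\*.

## 1 Introduction

In active automata learning, a learner identifies an unknown regular language by asking whether given words belong to it and whether given automata accept it. The classical solution is L\* [Angluin, 1987], which finds the minimal *deterministic finite-state automaton* (DFA). Its analysis is easy because every hypothesis has more states than the one before.

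*Non-deterministic* automata (NFA) can be exponentially smaller than DFA. So can the subclass of *residual finite-state automata* (RFSA), in which every regular language still has a canonical representative [Denis et al., 2002]. The algorithm NL\* [Bollig et al., 2009] learns this representative, but its analysis is considerably harder than that of L\*. For correctness, Bollig et al. use four lemmas to relate the order on the rows of a table to inclusion between state languages. For termination, they must cope with hypotheses that lose states. They follow four quantities and bound the growth of one by that of another. The details are deferred to a research report [Bollig et al., 2008].

NL\* has since been revisited several times. Chubachi et al. [2019] extend it to symbolic automata, following the original correctness argument, and obtain a variant with fewer membership queries. Moerman and Sammartino [2019] treat nominal automata. Ganty et al. [2020] describe NL\* as the refinement of a quasiorder. Van Heerdt et al. [2017] place it in a general algebraic framework and already consider dropping its consistency check. Their general termination argument counts unions of residuals, of which there can be exponentially many.

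In this paper, we prove the theorem of Bollig et al. in full, with a simpler argument for each half. For correctness, we show that a hypothesis accepting the target language reaches, on each word $qa$, exactly the $a$-successors of its state $q$. This identifies the language of $q$ without comparing the languages of different states. For termination, we record refuted inclusions between the *residuals of the target language*. Unlike rows, residuals never split, so this record only grows. Together with the set of states, it determines the hypothesis.

Several ingredients come from earlier work. Our lemma is Lemma 2 of [Bollig et al., 2009], which we prove again. Counting upper rows, prime rows, and inclusions is also their idea, and our record of refuted inclusions is the complement of the quasiorder studied by Ganty et al. The principle that a prime occurs in every union producing it is used by Denis et al. for residuals, and by Moerman and Sammartino in lattice-theoretic form. The only result we use without proof is the Myhill–Nerode theorem.

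## 2 Preliminaries

Let $\Sigma$ be a finite non-empty alphabet, and let $\varepsilon$ be the empty word. An NFA $\mathcal A=(Q,Q_0,F,\delta)$ has initial states $Q_0\subseteq Q$, final states $F\subseteq Q$, and a transition function $\delta:Q\times\Sigma\to 2^Q$, extended to words and sets of states as usual. We write $L_q$ for the language accepted from state $q$, so that $L(\mathcal A)=\bigcup_{q\in Q_0}L_q$. Isomorphic automata are identified.

**Residuals and Primes.** Throughout, we fix a regular language $L\subseteq\Sigma^*$. Its *residuals* are the languages $x^{-1}L=\{v\mid xv\in L\}$ for $x\in\Sigma^*$, and they form the set $\mathit{Res}(L)$. By the Myhill–Nerode theorem [Nerode, 1958], $|\mathit{Res}(L)|$ is the number $n$ of states of the minimal complete DFA for $L$.

**Definition 1 (Prime Sets)** *A member of a finite family of sets is* composed *if it is a union of other members. Otherwise, it is* prime.

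The empty union is allowed; Remark 1 covers the opposite convention. Every member is the union of the primes it contains, since a composed member is a union of strictly smaller members and the family is finite.

**Definition 2 (Canonical RFSA)** *The states of the* canonical RFSA $\mathcal R(L)$ *are the primes of $\mathit{Res}(L)$. A state $X$ is initial iff $X\subseteq L$, and final iff $\varepsilon\in X$. There is an $a$-transition from $X$ to $Y$ iff $Y\subseteq a^{-1}X$.*

**Queries and Tables.** A *membership query* asks whether a word is in $L$. An *equivalence query* submits an NFA $\mathcal A$. It succeeds if $L(\mathcal A)=L$, and otherwise returns an arbitrary *counterexample*, that is, a word in exactly one of the two languages.

A *table* $\mathcal T=(U,V)$ consists of a finite prefix-closed set $U$ and a finite suffix-closed set $V$ of words, both containing $\varepsilon$. It stores the answers to the membership queries for $(U\cup U\Sigma)V$. For every word $x$, put

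$$\mathit{row}(x)=x^{-1}L\cap V.$$

The *rows* of $\mathcal T$ are the sets $\mathit{row}(x)$ with $x\in U\cup U\Sigma$, and *prime rows* are the primes of this family. The *upper* rows are those with $x\in U$. We call $\mathcal T$ *reduced* if distinct words of $U$ have distinct rows. All tables built by NL\* will turn out to be reduced.

**Definition 3 (Closedness and Consistency)** *A table is* RFSA-closed *if every prime row is an upper row. It is* RFSA-consistent *if $\mathit{row}(u')\subseteq \mathit{row}(u)$ implies $\mathit{row}(u'a)\subseteq \mathit{row}(ua)$ for all $u,u'\in U$ and $a\in\Sigma$.*

Equivalently, a table is RFSA-closed if every row is a union of upper prime rows. These are the notions of Bollig et al., with each row written as the set of its positive columns.

## 3 Learning the Canonical RFSA

**From Tables to Automata.** Let $\mathcal T$ be reduced and RFSA-closed. Each prime row belongs to exactly one word of $U$, which we use as the name of the corresponding state.

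**Definition 4 (Hypothesis)** *Let $Q=\{u\in U\mid \mathit{row}(u)\text{ is prime}\}$ and, for a word $x$, let*

$$\mathit{cov}(x)=\{p\in Q\mid \mathit{row}(p)\subseteq \mathit{row}(x)\}.$$

*The* hypothesis *of $\mathcal T$ is the NFA $\mathcal R_{\mathcal T}=(Q,Q_0,F,\delta)$ with $Q_0=\mathit{cov}(\varepsilon)$, $F=Q\cap L$, and $\delta(q,a)=\mathit{cov}(qa)$.*

Every row is the union of the prime rows it contains, and these are upper rows. Hence

$$\mathit{row}(x)=\bigcup_{p\in \mathit{cov}(x)}\mathit{row}(p)\qquad\text{for all }x\in U\cup U\Sigma. \tag{1}$$

A prime row that is a union of rows equals one of them. As $\mathcal T$ is reduced, we get, for all $q\in Q$ and $S\subseteq U$,

$$\mathit{row}(q)=\bigcup_{p\in S}\mathit{row}(p)\quad\Longrightarrow\quad q\in S. \tag{2}$$

**Lemma 1** *Let $\mathcal T$ be reduced and RFSA-closed. Then $L_q\cap V=\mathit{row}(q)$ for all $q\in Q$, and $L(\mathcal R_{\mathcal T})\cap V=L\cap V$.*

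**Proof:** We show by induction on the length of $v\in V$ that, for all $q\in Q$, we have $v\in L_q$ iff $v\in \mathit{row}(q)$. For $v=\varepsilon$, both sides say that $q\in L$. For $v=aw$, we have $w\in V$, so the induction hypothesis and (1) give

$$aw\in L_q\iff w\in\bigcup_{p\in \mathit{cov}(qa)}L_p\iff w\in \mathit{row}(qa)\iff aw\in \mathit{row}(q).$$

Taking the union over $q\in Q_0$ and using (1) again yields $L(\mathcal R_{\mathcal T})\cap V=\mathit{row}(\varepsilon)=L\cap V$. ∎

This suffices to show that a correct hypothesis is canonical.

**Theorem 1** *Let $\mathcal T$ be reduced and RFSA-closed. If $\mathcal R_{\mathcal T}$ accepts $L$, then $q\mapsto L_q$ is an isomorphism from $\mathcal R_{\mathcal T}$ to $\mathcal R(L)$.*

**Proof:** Write $\mathit{reach}(x)=\delta(Q_0,x)$. For every word $x$, we have

$$x^{-1}L=\bigcup_{p\in \mathit{reach}(x)}L_p\qquad\text{and}\qquad \mathit{row}(x)=\bigcup_{p\in \mathit{reach}(x)}\mathit{row}(p). \tag{3}$$

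The first equation holds in any NFA accepting $L$. Intersecting it with $V$ gives the second, by Lemma 1.

*State languages.* Let $q\in Q$. By (3) and (2), $q\in \mathit{reach}(q)$. Thus, for every letter $a$,

$$\delta(q,a)\subseteq \mathit{reach}(qa)\subseteq \mathit{cov}(qa)=\delta(q,a),$$

where the second inclusion comes from (3). These sets are therefore equal, and (3) yields $(qa)^{-1}L=\bigcup_{p\in\delta(q,a)}L_p=a^{-1}L_q$. So $q^{-1}L$ and $L_q$ contain the same non-empty words. They agree on $\varepsilon$ because $F=Q\cap L$. Hence $L_q=q^{-1}L$.

*States.* By (3), every residual is a union of residuals of the form $L_p$, so every prime residual has this form. Conversely, suppose that $L_q=\bigcup_i x_i^{-1}L$. Intersecting with $V$ gives $\mathit{row}(q)=\bigcup_i \mathit{row}(x_i)$. By (3) and (2), $q\in \mathit{reach}(x_i)$ for some $i$. Then $L_q\subseteq x_i^{-1}L\subseteq L_q$, which shows that $L_q$ is prime. Distinct states have distinct rows and hence distinct languages. So $q\mapsto L_q$ is a bijection onto the prime residuals.

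*Initial states, transitions, and final states.* Let $x=\varepsilon$, or let $x=qa$ with $q\in Q$ and $a\in\Sigma$. In both cases, $\mathit{cov}(x)=\mathit{reach}(x)$. So $p\in \mathit{cov}(x)$ implies $L_p\subseteq x^{-1}L$ by (3), and the converse follows by intersecting with $V$. Thus $p\in Q_0$ iff $L_p\subseteq L$, and $p\in\delta(q,a)$ iff $L_p\subseteq a^{-1}L_q$. Finally, $p\in F$ iff $\varepsilon\in L_p$. ∎

**The Algorithm.** Algorithm 1 is NL\* in our notation. Whenever $U$ or $V$ is set or enlarged, the missing entries are obtained by membership queries. All choices are arbitrary. The treatment of counterexamples goes back to Maler and Pnueli [1995].

**Algorithm 1** NL\* [Bollig et al., 2009]

```
U := {ε};  V := {ε}
LOOP
  WHILE T = (U,V) is not both RFSA-closed and RFSA-consistent DO
    IF T is not RFSA-closed THEN                  // closedness step
      choose u ∈ U, a ∈ Σ with row(ua) prime but not an upper row
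      add ua to U
    IF T is not RFSA-consistent THEN              // consistency step
      choose u,u' ∈ U, a ∈ Σ, v ∈ V with
        row(u') ⊆ row(u) and v ∈ row(u'a) \ row(ua)
      add av to V
  ask an equivalence query for R_T
  IF it succeeds THEN RETURN R_T
  ELSE add all suffixes of the counterexample to V
```

We can now prove the main theorem of Bollig et al., with explicit constants.

**Theorem 2** *Let $L\subseteq\Sigma^*$ be a regular language whose minimal DFA has $n$ states. Let $m$ be the maximal length of a counterexample received, or $1$ if there is none. Then NL\* returns $\mathcal R(L)$ after at most $2n^2$ equivalence queries and at most $(2m+1)(|\Sigma|+1)n^3=O(m|\Sigma|n^3)$ membership queries.*

**Proof:** Every step keeps $U$ prefix-closed and $V$ suffix-closed. A word enters $U$ only if its row is not yet an upper row, and distinct rows stay distinct when $V$ grows. Hence the table is always reduced. In particular, the words of $U$ have distinct residuals, so $|U|\le n$.

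Consider the set of inclusions refuted by $V$,

$$N=\{(X,Y)\in \mathit{Res}(L)^2\mid X\cap V\not\subseteq Y\}.$$

It never shrinks, and $|N|\le n^2-n$. For all words $x$ and $y$, we have $\mathit{row}(x)\subseteq \mathit{row}(y)$ iff $(x^{-1}L,y^{-1}L)\notin N$. Since $L$ is fixed, Definition 4 shows that *a hypothesis is determined by the two sets $Q$ and $N$.*

*The inner loop.* A closedness step enlarges $U$. A consistency step adds the new pair $(u'^{-1}L,u^{-1}L)$ to $N$. So the whole run has fewer than $n$ closedness steps and at most $n^2-n$ consistency steps, and the inner loop always ends.

*Equivalence queries.* Let $\mathcal T$ and $\mathcal T'$ be the tables at two consecutive equivalence queries, and mark the objects belonging to $\mathcal T'$ with a dash. The counterexample to $\mathcal R_{\mathcal T}$ lies in $V'$, so $\mathcal R_{\mathcal T'}$ classifies it correctly by Lemma 1. The two hypotheses differ, and therefore $(Q,N)\ne(Q',N')$. We claim that

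$$\Phi=n|U|+|Q|+|N|$$

is strictly larger for $\mathcal T'$ than for $\mathcal T$.

- If $U'\neq U$, the first summand gains at least $n$, while the second loses at most $|Q|\le|U|<n$.
- If $U'=U$, let $q\in Q$. By (1) for $\mathcal T'$, we have $\mathit{row}'(q)=\bigcup_{p\in S}\mathit{row}'(p)$ for some $S\subseteq Q'\subseteq U$. Intersecting with $V$ and applying (2) for $\mathcal T$ gives $q\in S$. Thus $Q\subseteq Q'$ and $N\subseteq N'$, and one of these inclusions is strict.

As $1\le\Phi\le n^2+n+(n^2-n)=2n^2$, there are at most $2n^2$ equivalence queries. So NL\* terminates, and its output is $\mathcal R(L)$ by Theorem 1.

*Membership queries.* A consistency step adds one word to $V$, and a counterexample adds at most $m$. Hence $|V|\le 1+(n^2-n)+2mn^2\le(2m+1)n^2$. Moreover, $|U\cup U\Sigma|\le(|\Sigma|+1)n$, and each entry of the final table costs at most one query. This gives the stated bound. It is $O(m|\Sigma|n^3)$ because $m\ge1$: by Lemma 1, $\varepsilon$ is never a counterexample. ∎

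**Remark 1** One may forbid empty unions in Definition 1, so that an empty row or residual counts as prime. Both theorems then hold with the same proofs. Indeed, every row then contains a prime row, so $\mathit{cov}(x)\neq\emptyset$ for $x\in U\cup U\Sigma$. Consequently, $\mathit{reach}(x)\ne\emptyset$ for all $x$, and no empty union occurs in (1) or (3).

**Remark 2** We never used that a table is RFSA-consistent; we only bounded the cost of making it so. Theorem 2 therefore also holds for the algorithm whose inner loop tests and repairs RFSA-closedness alone.

**The Proof on an Example.** Let $\Sigma=\{a,b\}$ and $L=\{\varepsilon,a,ba\}$. The residuals are $L$, $\{\varepsilon\}$, $\{a\}$, and $\emptyset$, so $n=4$. One run of NL\* asks the following three equivalence queries.

| $U$ | $V$ | $Q$ | size of $N$ | $\Phi$ | language accepted | counterexample |
|---|---|---|---|---|---|---|
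| $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | 4 | 9 | $a^*$ | $aa$ |
| $\varepsilon,a,b$ | $\varepsilon,a,aa$ | $a,b$ | 7 | 21 | $\{\varepsilon,a\}$ | $ba$ |
| $\varepsilon,a,b$ | $\varepsilon,a,aa,ba$ | $\varepsilon,a,b$ | 7 | 22 | $L$ | none |

After the first counterexample, $\mathit{row}(\varepsilon)=\mathit{row}(a)\cup \mathit{row}(b)$, so $\varepsilon$ ceases to be a state. As the proof shows, such a loss happens only when $U$ grows. The second counterexample changes neither $U$ nor $N$, but makes $\mathit{row}(\varepsilon)$ prime again. Hence $\Phi$ would not increase without the summand $|Q|$.

## 4 Comparison

The correctness proof in [Bollig et al., 2009] uses three lemmas besides the one we keep. Their Lemma 1 bounds the rows reached on a word of $U$, by induction along that word. Their Lemma 3 identifies inclusion of rows with inclusion of state languages. Both depend on RFSA-consistency. Their Lemma 4 combines these results to show that, in a hypothesis agreeing with its table, each state is reached on its own word. For the final hypothesis, which is the only one that matters, this is immediate from (2) and (3). We need neither the other two lemmas nor any notion of consistency.

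Their termination proof counts the distinct rows and the strict inclusions between them. The second number can fall, when an inclusion is refuted, or rise, when new rows appear. It must therefore be amortized against the first: $k$ new rows added to $l$ old ones create at most $kl+k(k-1)/2$ strict inclusions. The growing set $N$ replaces both numbers and this estimate. Nor do we need to find out how a counterexample affects the table. It is enough that the hypothesis changes.

## 5 Future Work

We have proved upper bounds only, and have not determined whether NL\* can be forced to ask quadratically many equivalence queries over a fixed alphabet. It would also be interesting to find equally short arguments for symbolic, nominal, and alternating automata. The last case will need a further idea, since the learner AL\* [Angluin et al., 2015] can return a correct automaton that is not residual [Berndt et al., 2017].
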